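# Globally Optimal Training of Deep Linear Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a quasi-polynomial time algorithm that trains a one-dimensional, single-channel linear convolutional network of bounded total stride to within $\epsilon$ of the global optimum of the square loss on stationary inputs. The labels, filter sizes, overlaps and weight magnitudes are unrestricted. The depth may be polylogarithmic, or arbitrary if the filter sizes are odd. Under the Exponential Time Hypothesis, quasi-polynomial time is necessary even for two layers with stride two, and the dependence on the total stride must be exponential. Our algorithm combines (1) a description of the network as a chain of subspaces that can be rounded stably and (2) dynamic programming over frequencies.

## 1 Introduction

Linear networks are the basic test case for the theory of training neural networks. In the fully connected case, a singular value decomposition minimizes the square loss (Baldi and Hornik, 1989). Linear convolutional networks behave differently: they can have non-global local minima (Kohn et al., 2022) and far more critical points (Shahverdi, 2024). To our knowledge, the complexity of training them has remained open, with neither a subexponential algorithm nor a hardness result, even for two layers and whitened inputs.

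We study networks with $L$ layers. Layer $\ell$ has a filter $w_\ell\in\mathbb R^{r_\ell}$ and a stride $s_\ell$, and maps $h$ to $\big(\sum_{i<r_\ell}w_{\ell,i}h_{s_\ell j+i}\big)_j$. Identifying vectors with polynomials, an output unit computes $\langle W,x\rangle$ for $x\in\mathbb R^N$, where

$$W(z)=\prod_{\ell=1}^L w_\ell(z^{S_\ell}),\qquad S_\ell=s_1\cdots s_{\ell-1},\qquad N=1+\sum_\ell (r_\ell-1)S_\ell. \tag{1}$$

All filters are unknown. We call $S=S_L$ the *total stride*.

**Our Contributions.** For bounded total stride, we show that the complexity of training is quasi-polynomial.

**Theorem 1.1 (Main Theorem (Informal)).** *Fix $S$, and suppose the depth is fixed or the filter sizes are odd. On well-conditioned stationary inputs with arbitrary labels, a network (1) with loss at most $\mathrm{OPT}+\epsilon$ can be found in time $\exp(O(\log^3(N/\epsilon)))$. Under the Exponential Time Hypothesis (ETH), the power $3$ cannot be lowered below $2$, even when $L=S=2$.*

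Theorems 3.1 and 3.2 are the formal versions.

**Technical Insights.** The filters are poor coordinates for a search, because a polynomial of small norm can have exponentially large factors. An example is obtained by splitting the roots of $z^N-1$ between the left and right half-planes. First, we replace the filters by a chain of nested subspaces, each described by two unit vectors. Second, in the Fourier domain, the two sides of a suitable cut interact through only polylogarithmically many numbers, which permits dynamic programming. Third, we show that an approximate chain is close to an exact one, with only a polynomial loss per layer. This step uses no condition number of the filters, and it is what lets us handle depth and unbounded weights.

**Related Work.** Kohn et al. (2022, 2024) describe the function space and critical points of (1), and Shahverdi (2024) counts the complex critical points. Du et al. (2018) bound the sample complexity of the least squares estimator for shallow linear convolutional networks, without an algorithm for computing it. Efficient algorithms for shallow ReLU networks are known for realizable labels with no overlap (Brutzkus and Globerson, 2017) or less than half overlap (Du and Goel, 2018). The convex formulations of Ergen and Pilanci (2021) need sufficiently many filters. General real algebraic methods (Renegar, 1992) take time exponential in the number of weights.

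With two layers and whitened inputs, training is the approximate common divisor problem for $S$ polynomials. Karmarkar and Lakshman (1998) gave an algorithm that is exponential in the degree of the divisor. Usevich and Markovsky (2017) review the local methods used for large degree. Our upper and lower bounds apply to this problem as well.

We use several classical tools. The two-vector formula for a projection is of Gohberg–Semencul (1972) type, and we manipulate it with displacement identities (Kailath et al., 1979). The low numerical rank of Cauchy blocks underlies fast multipole methods (Greengard and Rokhlin, 1987) and fast Toeplitz solvers (Martinsson et al., 2005). Trimming a dynamic program goes back to Ibarra and Kim (1975). Our lower bound splits a formula into blocks of square-root size, as in Aaronson et al. (2014).

**Organization.** Section 2 sets up the problem. Section 3 gives the algorithm and the theorems, and Section 4 gives the analysis. Section 5 lists open questions. The more technical proofs are in the appendix.

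## 2 Preliminaries

We identify $x\in\mathbb R^N$ with $\sum_{t<N}x_tz^t$, so that $\mathbb R^N\subset\mathbb R^{N+1}$. Multiplication by $z$ is an isometry $Z$, and $J$ is its truncation to a square matrix. The lower triangular Toeplitz matrix with first column $x$ is $\mathcal T(x)$. We write $\Pi_V$ for the orthogonal projection onto $V$, and $\|\cdot\|$ for the Euclidean or operator norm. The letter $C$ denotes sufficiently large absolute constants.

A *filter space* is a subspace
$$V=\langle g\rangle_m=\{gh:\deg h<m\},\qquad g\neq0 .$$
We put $V^-=\langle g\rangle_{m-1}$ and $V^+=\langle g\rangle_{m+1}$. Note that $V^-=\{p\in V:Zp\in V\}$.

For a distribution of pairs $(x,y)$, let $\Sigma=\mathbb E[xx^\top]$ and $b=\mathbb E[yx]$. Up to the constant $\mathbb E[y^2]$, the square loss is
$$F(W)=W^\top\Sigma W-2b^\top W .$$
Let $\mathcal M$ be the closed cone of all $W$ of the form (1), and let $\mathrm{OPT}=\min_{\mathcal M}F$. Given the architecture, rational $\Sigma$ and $b$, and $\epsilon\in(0,1)$, the *training problem* is to find filters with $F(W)\le\mathrm{OPT}+\epsilon$.

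A last layer of size one can be dropped, and a single layer is a least squares problem. We therefore assume $L\ge2$ and $r_L\ge2$, which gives $S<N$.

## 3 Main Result

### 3.1 Assumptions

**Assumption 3.1 (Stationary Inputs).** *The matrix $\Sigma$ is Toeplitz, $\kappa^{-1}I\preceq\Sigma\preceq I$, and $b^\top\Sigma^{-1}b\le1$.*

Whitened inputs have $\kappa=1$, and the last condition holds whenever $\mathbb E[y^2]\le1$. The labels need not come from a network. The assumption implies
$$\|b\|\le 1,\qquad F\ge-1,\qquad F(W)\le1\ \Rightarrow\ \|W\|\le3\sqrt\kappa. \tag{2}$$

### 3.2 Algorithm

**Algorithm 1.**

1. Write the training problem as a penalized program over chains of subspaces.
2. Solve this program to accuracy $\epsilon/2$ by dynamic programming.
3. Round the solution to an exact chain and read off the filters.

**Stage 1: Replacing Filters by Subspaces.** Define
$$N_\ell=\lceil N/S_\ell\rceil,\qquad m_\ell=N_\ell-\sum_{j\ge\ell}(r_j-1)\frac{S_j}{S_\ell},\qquad c_\ell=(N_\ell-1)\bmod s_\ell .$$
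Then $m_1=1$ and every $m_\ell\ge1$. For vectors $u,v$ of equal length, let
$$R(u,v)=\mathcal T(v)\mathcal T(v)^\top-\mathcal T(u)\mathcal T(u)^\top,\qquad P(u,v)=R(u,v)+uu^\top .$$
Our unknowns are $W\in\mathbb R^N$ and $u_\ell,v_\ell\in\mathbb R^{N_\ell}$ for $2\le\ell\le L$. Put $P_\ell=P(u_\ell,v_\ell)$ and $R_\ell=R(u_\ell,v_\ell)$. Define the $N_\ell\times N_\ell$ matrices
$$P_{\ell+1}^\uparrow=P\big(z^{c_\ell}u_{\ell+1}(z^{s_\ell}),\ v_{\ell+1}(z^{s_\ell})\big)\quad(\ell<L),\qquad P^\uparrow_{L+1}=I .$$
The penalty is $\Psi=\|(I-P_2^\uparrow)W\|^2+\sum_{\ell\ge2}\Psi_\ell$, where

$$\begin{aligned}\Psi_\ell={}&\|P_\ell^2-P_\ell\|_F^2+\|R_\ell^2-R_\ell\|_F^2+(\operatorname{tr}P_\ell-m_\ell)^2+(\operatorname{tr}R_\ell-m_\ell+1)^2\\&+\|(I-P_\ell)R_\ell\|_F^2+\|(I-P_\ell)JR_\ell\|_F^2+\|R_\ell e_{N_\ell-1}\|^2\\&+\|(I-P^\uparrow_{\ell+1})P_\ell\|_F^2 .\end{aligned}$$

The first line asks for projections onto subspaces $V$ and $V'$ of dimensions $m_\ell$ and $m_\ell-1$. The second asks that $V$ contain $V'$ and $ZV'$. The third links consecutive layers. We minimize
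$$F(W)+2\delta^{-2}\Psi,\qquad \delta=\frac{\epsilon}{\kappa N^{CL}}. \tag{3}$$

**Stage 2: Sweeping the Frequencies.** We assign the Fourier coefficients of the unknowns a few frequencies at a time. When two partial assignments have nearly the same effect on the remaining frequencies, we keep only the cheaper one.

**Stage 3: Rounding.** For $\ell=L,\dots,2$, we round $P_\ell$ to the projection onto a filter space nested in the one already built for layer $\ell+1$. We then project $W$ and obtain the filters by polynomial division.

### 3.3 Main Theorems

**Theorem 3.1 (Upper Bound).** *Under Assumption 3.1, Algorithm 1 solves the training problem deterministically in time*
$$\exp\!\big(O(SL^3\log N\,\log^2(N\kappa/\epsilon))\big)$$
*times a polynomial in the input length. If all filter sizes are odd, $L$ can be replaced by $1+\log_2S$.*

This yields proper agnostic learning. If $y$ and the coordinates of $x$ have bounded fourth moments, then $\mathrm{poly}(N,\kappa,1/\epsilon)$ samples estimate $b$ and the Toeplitz matrix $\Sigma$ to within a small multiple of $\epsilon/\kappa$ in norm. By (2), this changes the relevant losses by $O(\epsilon)$.

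ETH asserts that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$.

**Theorem 3.2 (Lower Bounds).** *Consider the training problem with $L=2$, $\Sigma=I$ and $\epsilon=N^{-C}$.*

*(a) For $S=2$, ETH excludes time $\exp(O(\log^{2-\gamma}N))$ for every $\gamma>0$.*

*(b) When $S$ is part of the input, the problem is NP-hard, and ETH excludes time $2^{o(S)}\exp(\log^{O(1)}N)$.*

Part (b) also explains the restriction to one-dimensional signals. Arranging the coordinates in $S$ columns turns $w_1(z)w_2(z^S)$ into a product $w_1(z_1,z_2)w_2(z_1)$. Thus for images the problem is NP-hard even with stride one.

## 4 Proofs and Technical Insights

### 4.1 Analysis of Stage 1

For $V=\langle g\rangle_{m_{\ell+1}}\subset\mathbb R^{N_{\ell+1}}$, define
$$V^\uparrow=\langle g(z^{s_\ell})\rangle_{m_\ell+r_\ell-1}\subset\mathbb R^{N_\ell}.$$
The definitions give
$$N_\ell-1=s_\ell(N_{\ell+1}-1)+c_\ell,\qquad m_\ell+r_\ell-2=s_\ell(m_{\ell+1}-1)+c_\ell. \tag{4}$$

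**Lemma 4.1 (Networks Are Chains).** *We have $W\in\mathcal M$ if and only if there are filter spaces $V_\ell\subset\mathbb R^{N_\ell}$ of dimension $m_\ell$, for $2\le\ell\le L$, such that $W\in V_2^\uparrow$ and $V_\ell\subset V_{\ell+1}^\uparrow$ for $2\le\ell<L$.*

*Proof.* Given $W\in\mathcal M$, we may take $w_2,\dots,w_L$ nonzero. Put $g_L=w_L$ and $g_\ell=w_\ell\cdot g_{\ell+1}(z^{s_\ell})$. The spaces $V_\ell=\langle g_\ell\rangle_{m_\ell}$ have the required properties.

Conversely, let $V_\ell=\langle g_\ell\rangle_{m_\ell}$ form such a chain, and put $g_1=W$. Then $\deg g_L\le N_L-m_L=r_L-1$. For $\ell<L$, both $g_\ell$ and $z^{m_\ell-1}g_\ell$ lie in $V^\uparrow_{\ell+1}$. Hence $w_\ell=g_\ell/g_{\ell+1}(z^{s_\ell})$ is a polynomial of degree less than $r_\ell$. ∎

**Lemma 4.2 (Two Vectors Suffice).**

*(a) Every filter space $V$ has unit vectors $u,v$ with $P(u,v)=\Pi_V$ and $R(u,v)=\Pi_{V^-}$.*

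*(b) Let $V\subset\mathbb R^{N_{\ell+1}}$ be a filter space of dimension $m_{\ell+1}$. If $\|P_{\ell+1}-\Pi_V\|\le\eta$ and $\|R_{\ell+1}-\Pi_{V^-}\|\le\eta$, then $\|P^\uparrow_{\ell+1}-\Pi_{V^\uparrow}\|\le\eta$.*

*Proof.* (a) Take unit vectors $u,v\in V$ with $u\perp V^-$ and $v\perp ZV^-$. Since $J=Z$ on $V^-$,
$$\Pi_{V^-}+uu^\top=\Pi_V=J\Pi_{V^-}J^\top+vv^\top .$$
As $J$ is nilpotent, iteration gives $\Pi_{V^-}=\sum_{t\ge0}J^t(vv^\top-uu^\top)(J^\top)^t=R(u,v)$.

(b) Group the coordinates by their residue $c$ modulo $s_\ell$. By (4), $V^\uparrow$ is the direct sum of a copy of $V$ for each $c\le c_\ell$ and a copy of $V^-$ for each $c>c_\ell$. Next apply the formula
$$P(u,v)=\sum_{t\ge0}J^tv(J^tv)^\top-\sum_{t\ge1}J^tu(J^tu)^\top$$
to $P^\uparrow_{\ell+1}$. Each shifted vector is supported on one residue class, so this matrix is block diagonal. Its block is $P_{\ell+1}$ for $c\le c_\ell$, and is $R_{\ell+1}$ without its last row and column for $c>c_\ell$. Comparing blocks proves the claim. ∎

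### 4.2 Analysis of Stage 2

Let $n$ be a multiple of $S$. A *signal* is a real vector indexed by $\mathbb Z_n$. A *circuit* starts from unknown and constant signals and uses the following gates:

- addition, cyclic convolution, and reversal $x_t\mapsto x_{-t}$;
- entrywise multiplication by an $S$-periodic $0/1$ sequence;
- entrywise multiplication by a *mask*, which is either the indicator of an interval or the ramp $(t/n)_{0\le t<n}$.

Its value is entry $0$ of its last signal.

**Lemma 4.3.** *For some $n=O(N)$, the objective (3) is a sum of $O(L)$ circuits of size $O(1)$, whose constants have norm at most $(N/\delta)^{O(1)}$.*

The proof is in Appendix B.1. Every objective of this form can be minimized globally.

**Theorem 4.1 (Minimizing Circuits).** *Let $\Phi$ be a sum of $q$ circuits of size $O(1)$ whose constants have norm at most $B$, where $B\ge\max(n,q)$. In time $\exp(O(qS\log n\log^2B))$ we can find rational signals $x$ such that $\Phi(x)\le\Phi(x^*)+1/B$ for every assignment $x^*$ of signals of norm at most $B$.*

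*Proof.* **Isolating the masks.** Replace the output of each mask gate $M_a$ by a new unknown $y_a$. Let $h_a$ be the input of that gate in the modified circuit, and put $\sigma^2=\sum_a\|y_a-M_ah_a\|^2$. Restrict the Fourier coefficients of all unknowns to a box of radius $B^{O(1)}$ that contains every $x^*$ together with its true gate values.

On this box the modified objective $\Phi'$ differs from $\Phi(x)$ by at most $K\sigma$, with $K=B^{O(1)}$, because the circuits have bounded size. Therefore
$$\Phi'+\Gamma\sigma^2\ge\Phi(x)-K^2/(4\Gamma).$$
At the true gate values, the left side equals $\Phi(x)$. Taking $\Gamma=BK^2$, it suffices to minimize $\Phi'+\Gamma\sigma^2$ over the box to accuracy $1/(2B)$.

**Sites.** For $0\le j\le n/(2S)$, let site $j$ consist of the frequencies congruent to $\pm j$ modulo $n/S$. Under the unitary Fourier transform, every gate other than a mask acts separately on each site. The condition that a signal is real also holds site by site.

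Let $\xi_j\in\mathbb R^{O(qS)}$ collect the unknowns at site $j$. The objective has the form
$$\sum_j f_j(\xi_j)+\phi^*Q\phi,\qquad \phi=(\phi_j(\xi_j))_j .$$
Here $\phi$ lists the Fourier coefficients of all $y_a$ and $h_a$. The nonzero blocks of $Q$ are $\Gamma I$, $-\Gamma\hat M_a$ and $\Gamma\hat M_a^2$, where $\hat M_a$ is the mask in the Fourier basis. All norms and Lipschitz constants are $B^{O(1)}$. At a loss of $1/(4B)$, we may therefore restrict each $\xi_j$ to a grid of $B^{O(qS)}$ points.

**Cuts have low rank.** Identify frequencies with $n$-th roots of unity. The union $A$ of sites $0,\dots,j$ consists of at most $S$ arcs. For $\omega\in A$, $\omega'\notin A$ and $\zeta=\omega'/\omega$, the entry $\hat M(\omega,\omega')$ is
$$\frac{\zeta^{t_1}-\zeta^{t_0}}{n(\zeta-1)}\ \text{ for the interval }[t_0,t_1),\qquad \frac1{n(\zeta-1)}\ \text{ for the ramp}.$$
So $\hat M_{A,A^c}$ is a sum of at most two bounded diagonal rescalings of the Cauchy matrix $1/(\omega'-\omega)$.

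Split each arc dyadically toward its ends into $O(\log n)$ pieces, so that each piece lies in a disc with some center $\omega_0$ and radius at most $\frac12\operatorname{dist}(\omega_0,A^c)$. On the rows of that piece, the series
$$\frac1{\omega'-\omega}=\sum_{p\ge0}\frac{(\omega-\omega_0)^p}{(\omega'-\omega_0)^{p+1}}$$
has terms of rank one and ratio at most $1/2$. Thus, to any prescribed accuracy $B^{-O(1)}$, the block $\hat M_{A,A^c}$ has rank $O(S\log n\log B)$. The same holds for
$$(\hat M^2)_{A,A^c}=\hat M_{A,A}\hat M_{A,A^c}+\hat M_{A,A^c}\hat M_{A^c,A^c}.$$
Hence $Q_{A^c,A}$ has rank $\rho=O(qS\log n\log B)$ to any such accuracy.

**Dynamic program.** The *cost* of an assignment to the sites in $A$ is the sum of the terms involving only those sites. Its *field* is $Q_{A^c,A}\phi_A$. The remaining terms depend on the assignment only through $2\operatorname{Re}\langle\phi_{A^c},\text{field}\rangle$.

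At each step, extend every retained assignment by every grid value at the next site. Scan the extensions in order of increasing cost. Retain one if its field is more than $\tau$ away from all fields retained so far in this step.

Replacing a discarded assignment by the retained one that caused its removal raises the value of any completion by at most $2\tau\max\|\phi\|$. For a suitable $\tau=B^{-O(1)}$, the total loss over all steps is below $1/(8B)$.

The retained fields are $\tau$-separated and lie within $\tau/4$ of a ball of radius $B^{O(1)}$ and real dimension $2\rho$. There are therefore at most $B^{O(\rho)}$ of them, which gives the running time. All numbers are needed only to accuracy $B^{-O(1)}$. ∎

### 4.3 Analysis of Stage 3

Rounding the layers separately would destroy their nesting, so each layer must be rounded inside a given filter space. The next lemma makes this possible. Its bound does not depend on the filter that generates $U$.

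**Lemma 4.4 (Commutator Equation).** *Let $U\subset\mathbb R^N$ be a filter space.*

*(a) Every $x\in U$ satisfies $\operatorname{dist}(x,U^-)\le N\operatorname{dist}(Zx,U)$.*

*(b) For every linear map $\Delta:U^-\to U^+$, there is a linear map $X:U\to U$ with $ZX-XZ=\Delta$ on $U^-$ and $\|X\|\le30N^5\|\Delta\|$.*

The proof is in Appendix B.2.

**Theorem 4.2 (Rounding Inside a Filter Space).** *Let $U\subset\mathbb R^N$ be a filter space, and let $V,V'\subset\mathbb R^N$ be subspaces of dimensions $m$ and $m-1$. Suppose*
$$\|(I-\Pi_V)\Pi_{V'}\|,\quad \|(I-\Pi_V)Z\Pi_{V'}\|,\quad \|(I-\Pi_U)\Pi_V\|$$
*are all at most $\eta\le N^{-C}$. Then there is a filter space $\tilde V\subset U$ of dimension $m$ with*
$$\|\Pi_{\tilde V}-\Pi_V\|\le N^C\eta,\qquad\|\Pi_{\tilde V^-}-\Pi_{V'}\|\le N^C\eta .$$
*It can be computed in polynomial time from rational bases of $U,V,V'$.*

*Proof.* Let $K=30N^5$. Define $A,B:V'\to V$ by $Ax=\Pi_Vx$ and $Bx=\Pi_VZx$. For a linear map $X:V\to U$, put
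$$\mathcal L(X)=ZXA-XB:\ V'\to U^+ .$$
We will find an element of $\ker\mathcal L$ that barely moves any vector of $V$.

Let $x\in V'$ be a unit vector, and put $x'=\Pi_{U^-}x$. Both $x$ and $Zx$ are within $2\eta$ of $U$, so $\operatorname{dist}(Z\Pi_Ux,U)\le4\eta$. Lemma 4.4(a) gives $\|x-x'\|\le6N\eta$. Since $x'$ and $Zx'$ lie in $U$,
$$\|\Pi_UAx-x'\|\le7N\eta,\qquad\|\Pi_UBx-Zx'\|\le7N\eta. \tag{5}$$

Given $\Delta:V'\to U^+$, apply Lemma 4.4(b) to $\Delta\Pi_{V'}|_{U^-}$, and call the solution $X_1$. By (5), the map $X=X_1\Pi_U|_V$ satisfies $\|X\|\le K\|\Delta\|$ and
$$\|\mathcal L(X)-\Delta\|\le20NK\eta\|\Delta\|\le\tfrac12\|\Delta\| .$$
Iterating on the residual shows that $\mathcal L(X)=\Delta$ has a solution of norm at most $2K\|\Delta\|$.

By (5) again, $X_0=\Pi_U|_V$ satisfies $\|\mathcal L(X_0)\|\le14N\eta$. Hence $\ker\mathcal L$ has an element within $28NK\eta$ of $X_0$. Let $\tilde X$ be the element of $\ker\mathcal L$ nearest to $X_0$ in Frobenius norm, which is found by rational linear algebra. It moves each unit vector of $V$ by $O(N^{3/2}K\eta)$.

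Consequently $\tilde V=\tilde XV\subset U$ and $H=\tilde XAV'\subset\tilde V$ have dimensions $m$ and $m-1$. Their projections are within $N^C\eta$ of $\Pi_V$ and $\Pi_{V'}$. Moreover, $ZH=\tilde XBV'\subset\tilde V$.

Now impose on $p\in\tilde V$ the conditions $p\in H,\ Zp\in H,\ \dots,\ Z^{m-2}p\in H$ in turn. The earlier conditions place $Z^ip$ in $\tilde V$, where $H$ has codimension one, so each condition removes at most one dimension. Some $g\ne0$ satisfies them all. Then $g,Zg,\dots,Z^{m-1}g\in\tilde V$, so $\tilde V=\langle g\rangle_m$. Finally $H\subset\tilde V^-$, and their dimensions agree. ∎

### 4.4 Putting Things Together: Proof of Theorem 3.1

By Lemmas 4.1 and 4.2, an optimal network gives a point with $F=\mathrm{OPT}\le0$ and $\Psi=0$. Its vectors $u_\ell,v_\ell$ have unit norm, and its $W$ has norm at most $3\sqrt\kappa$. Apply Lemma 4.3 and Theorem 4.1 with $q=O(L)$ and $\log B=O(L\log(N\kappa/\epsilon))$. Within the stated time, we obtain a point where (3) is at most $\mathrm{OPT}+\epsilon/2$. By (2),
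$$F(W)\le\mathrm{OPT}+\epsilon/2,\qquad\Psi\le\delta^2,\qquad\|W\|\le3\sqrt\kappa .$$

The eigenvalues of the symmetric matrices $P_\ell$ and $R_\ell$ are within $2\delta$ of $\{0,1\}$. We can thus compute rational subspaces $V_\ell,V'_\ell$ whose projections are within $3\delta$ of $P_\ell,R_\ell$. The trace terms force their dimensions to be $m_\ell$ and $m_\ell-1$. The second line of $\Psi_\ell$ gives the first two hypotheses of Theorem 4.2, with $\eta=O(\delta)$.

For $\ell=L,\dots,2$, apply that theorem to obtain $\tilde V_\ell$. Use $U=\mathbb R^{N_L}$ when $\ell=L$, and $U=\tilde V_{\ell+1}^\uparrow$ otherwise. Put $\delta_{L+1}=0$ and
$$\delta_\ell=\max\{\|P_\ell-\Pi_{\tilde V_\ell}\|,\ \|R_\ell-\Pi_{\tilde V_\ell^-}\|\}.$$
Lemma 4.2(b) and the last term of $\Psi_\ell$ give the third hypothesis, with $\eta=O(\delta+\delta_{\ell+1})$. Therefore $\delta_\ell\le N^{O(1)}(\delta+\delta_{\ell+1})\le N^{O(L)}\delta$. Our choice of $\delta$ makes every application valid.

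Let $\tilde W$ be the projection of $W$ onto $\tilde V_2^\uparrow$. Lemma 4.1 shows that $\tilde W\in\mathcal M$ and supplies its filters. Since $\|\tilde W-W\|\le\delta+3\sqrt\kappa\,\delta_2$,
$$F(\tilde W)-F(W)\le8\sqrt\kappa\,\|\tilde W-W\|\le\epsilon/2 .$$
Bit lengths grow by a factor $N^{O(1)}$ per layer, which is within the time bound.

Finally, suppose all filter sizes are odd. Real polynomials split into real factors of degree at most two. So when $s_\ell=1$, layers $\ell$ and $\ell+1$ represent exactly the filters of a single layer of odd size $r_\ell+r_{\ell+1}-1$ (see also Kohn et al., 2022). Merging such layers leaves at most $1+\log_2S$ of them. We train the merged network to accuracy $\epsilon/2$, and recover the original filters to sufficient precision by polynomial-time numerical factorization (Pan, 2002). ∎

### 4.5 Proof of Theorem 3.2

Both lower bounds go through a selection problem. An instance of *size $M$* consists of an integer $t$ and at most $M$ items. Item $i$ has real parameters $\nu_i,\psi_i,\gamma_i$ and a unit vector $\beta_i\in\mathbb C^{S-1}$. We require
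$$S\le M,\qquad|\nu_i|,|\gamma_i|\le M,\qquad|\nu_i-\nu_j|\ge1/M\ \ (i\ne j),\qquad\sum_i|\psi_i|\le1/100 .$$
The task is to estimate, to within $1/M$, the minimum over sets $A$ of $t$ items of
$$H(A)=\sum_{i\in A}\gamma_i+\sum_{i,j\in A,\ i\ne j}\operatorname{Re}\langle\beta_i,\beta_j\rangle\,\frac{\sin(\psi_i-\psi_j)}{\nu_i-\nu_j}.$$
The second sum runs over ordered pairs.

**Lemma 4.5.** *Selection reduces in time $M^{O(1)}$ to training with $L=2$, stride $S$, $\Sigma=I$, $N=M^{O(1)}$ and $\epsilon=N^{-C}$.*

**Lemma 4.6.** *Consider 3-SAT on $n$ variables, each occurring in at most three clauses. It reduces in time $M^{O(1)}$ to selection with $S=2$ and $\log M=O(\sqrt n\log^2n)$.*

The proofs are in Appendices B.3 and B.4. Under ETH, neither this form of 3-SAT nor Independent Set on $n$ vertices can be solved in time $2^{o(n)}$ (Impagliazzo et al., 2001; Tovey, 1984). Part (a) follows because $(\sqrt n\log^2n)^{2-\gamma}=o(n)$.

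For (b), let $G$ be the adjacency matrix of a graph on $n$ vertices, and set $S=n+1$. Let $\beta_i$ be column $i$ of $(I+G/n)^{1/2}$. Put $\nu_i=i$, $\psi_i=i/(100n^2)$ and $\gamma_i=0$. Then $H(A)=0$ if $A$ is independent, and $H(A)\ge1/(100n^3)$ otherwise. Apply Lemma 4.5 with $M=1000n^3$. ∎

## 5 Conclusion and Future Work

Linear convolutional networks of bounded total stride can be trained to global optimality, up to an additive $\epsilon$, in quasi-polynomial time. Under ETH, polynomial time is impossible. The optimal power of the logarithm lies between $2$ and $3$, and we do not know its value. Our lower bounds use inverse polynomial $\epsilon$, so polynomial time for each fixed $\epsilon$ remains possible. Extending the algorithm to several channels with unbounded weights calls for a version of Theorem 4.2 for matrix polynomials.

## A Useful Lemmas/Theorems

The first lemma is the tridiagonal Toeplitz bound that Du and Goel (2018, Theorem A.2) use to control overlapping patches, stated here for complex vectors.

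**Lemma A.1.** *For $x\in\mathbb C^N$ and $\alpha,\beta\in\mathbb C$,*
$$\|(\alpha+\beta Z)x\|^2\ge\frac{|\alpha|^2+|\beta|^2}{2N^2}\,\|x\|^2 .$$

*Proof.* The path on $N$ vertices has largest eigenvalue $2\cos\frac\pi{N+1}$. Hence $|\langle x,Zx\rangle|\le\sum_t|x_t||x_{t+1}|\le\cos\frac\pi{N+1}\|x\|^2$. Expand the square and use $1-\cos\frac\pi{N+1}\ge\frac1{2N^2}$. ∎

**Theorem A.1 (Tenenbaum, 2015, Theorem III.5.1).** *For $X\ge T\ge2$, the number of positive integers up to $X$ with no prime factor above $T$ is $O\big(X\exp(-\frac{\log X}{2\log T})\big)$.*

## B Omitted Proofs

### B.1 Proof of Lemma 4.3

Choose a multiple $n$ of $S$ in $[4N,5N]$. Store a vector $x\in\mathbb R^{N_\ell}$ as the signal $x(z^{S_\ell})$. These signals are exactly the outputs of a periodic gate followed by the mask $[0,N)$. The two vectors defining $P^\uparrow_{\ell+1}$ are stored as shifts of the signals for $u_{\ell+1}$ and $v_{\ell+1}$.

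Multiplication by $\mathcal T(x)$, $J$, $\Sigma$ or their transposes is a convolution, possibly with a reversed signal, followed by the mask $[0,N)$. An inner product is a convolution with a reversal, followed by the mask $\{0\}$. Scalars stored in this way multiply by convolution.

Since $uu^\top=\mathcal T(u)(I-JJ^\top)\mathcal T(u)^\top$, it remains to compute $\operatorname{tr}Y$ when $Y$ is a product of $O(1)$ such Toeplitz matrices of size $d=N_\ell$. The matrix $\Lambda=\operatorname{diag}(d-t)_{t<d}$ can be applied using the ramp, and $\Lambda-J^\top\Lambda J=I$. Hence
$$\operatorname{tr}Y=\operatorname{tr}\big(\Lambda(Y-JYJ^\top)\big),\qquad Y-JYJ^\top=Ye_0e_0^\top+(YJ-JY)J^\top .$$
Every Toeplitz matrix $A$ satisfies
$$AJ-JA=e_0e_0^\top AJ-JAe_{d-1}e_{d-1}^\top .$$
By the product rule for commutators, $Y-JYJ^\top$ is a sum of $O(1)$ matrices $\pm xy^\top$. Each $x$ and $y$ is obtained by applying $O(1)$ of our Toeplitz matrices to $e_0$ or $e_{d-1}$. The trace is the sum of the corresponding numbers $\pm y^\top\Lambda x$. ∎

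### B.2 Proof of Lemma 4.4

Take unit vectors $u,v\in U$ with $u\perp U^-$ and $v\perp ZU^-$.

(a) Let $\rho=\operatorname{dist}(Zu,U)$. For $x\in U$ we have
$$\operatorname{dist}(Zx,U)=\rho|u^\top x|=\rho\operatorname{dist}(x,U^-).$$
It follows that $\operatorname{dist}(Z^{t+1}u,U)\le\operatorname{dist}(Z^tu,U)+\rho$. Since $Z^Nu\perp U$, we get $\rho\ge1/N$.

(b) The map $D=Z\Pi_{U^-}+vu^\top$ is orthogonal on $U$. It is the unitary extension of the shift associated with para-orthogonal polynomials (Jones et al., 1989). On $U$,
$$Z=D+(Zu-v)u^\top. \tag{6}$$
Let $x_j$ be an orthonormal complex eigenbasis of $D$ with eigenvalues $\omega_j$, and put $\mu_j=u^\top x_j$. By Lemma A.1 and (6),
$$1/N\le\|(Z-\omega_j)x_j\|\le2|\mu_j| .$$
For $i\ne j$, choose a unit vector $x\in\operatorname{span}(x_i,x_j)$ with $u^\top x=0$. Then
$$1/N\le\|(Z-\omega_i)x\|=\|(D-\omega_i)x\|\le|\omega_i-\omega_j| .$$

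Now let $X:U\to U$ satisfy $u^\top Xu=0$, and let $\eta$ be the norm of $(ZX-XZ)|_{U^-}$. For $x\in U^-$ we have $\operatorname{dist}(ZXx,U)\le\eta\|x\|$. Together with $u^\top Xu=0$, part (a) gives $\|u^\top X\|\le N\eta$. By (6), the restriction of $DX-XD$ to $U^-$ has norm at most $3N\eta$.

Thus $DX-XD=au^\top+E$ for a vector $a\in U$ and a map $E$ with $\|E\|\le3N\eta$. In the eigenbasis this reads
$$(\omega_i-\omega_j)X_{ij}=a_i\mu_j+E_{ij}.$$
Taking $i=j$ gives $|a_i|\le6N^2\eta$. Taking $i\ne j$ then gives $|X_{ij}|\le9N^3\eta$. Finally, $|\sum_i\mu_iX_{ij}|\le N\eta$ gives $|X_{jj}|\le20N^5\eta$. Hence $\|X\|\le30N^5\eta$.

So the map $X\mapsto(ZX-XZ)|_{U^-}$ is injective on $\{X:u^\top Xu=0\}$. This space has dimension $(\dim U)^2-1=\dim U^-\cdot\dim U^+$. The map is therefore onto the space of linear maps $U^-\to U^+$, with the stated bound. ∎

### B.3 Proof of Lemma 4.5

We may assume that $M$ is a large integer. Let $d=2M^{14}+1$, $k=2t$, $\Delta=M^{-7}$ and $\lambda=2/(d\Delta)=\Theta(M^{-7})$. Take $r_1=S(d-k)$ and $r_2=k+1$, so that $N=Sd$. Split $b$ by residues modulo $S$ into $b_0,\dots,b_{S-1}\in\mathbb R^d$. Then
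$$\mathrm{OPT}+\|b\|^2=\min_{g\ne0,\ \deg g\le k}\mathrm{cost}(g),\qquad\mathrm{cost}(g)=\sum_c\operatorname{dist}(b_c,\langle g\rangle_{d-k})^2 .$$

**Construction.** Start with the $d-1$ angles $2\pi a/d$ for integers $0<|a|<d/2$. For item $i$, choose the even $a$ for which $2\pi a/d$ is nearest to $\pi/2+\Delta\nu_i$. Replace $\pm2\pi a/d$ by $\pm\theta_i$, where $\theta_i=(2\pi a-2\psi_i)/d$. Distinct items use distinct values of $a$. Call the resulting set of angles $\mathcal A$.

Let $\Phi$ be the matrix with columns
$$\phi(\theta)=d^{-1/2}\big(e^{\mathrm i\theta(j-(d-1)/2)}\big)_{j<d},\qquad\theta\in\mathcal A .$$
Since $\|\phi'(\theta)\|\le d/2$, this matrix is within $2\sum_i|\psi_i|\le1/50$ of an isometry. So there are real vectors $b_1,\dots,b_{S-1}$, of total norm $O(M\sqrt d)$, for which $\hat b(\theta)=(\phi(\theta)^*b_c)_{c\ge1}$ satisfies
$$\hat b(\theta_i)=\overline{\hat b(-\theta_i)}=\sqrt{1+\lambda\gamma_i}\,\beta_i,\qquad\hat b(\theta)=(2M,0,\dots,0)\ \text{ at all other }\theta\in\mathcal A .$$
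Let $p\in\mathbb R^d$ be a unit-norm polynomial with roots $e^{\mathrm i\theta}$, $\theta\in\mathcal A$. Set $b_0=d^{20}p$.

**Divisors of $p$.** Let $g$ be a real divisor of $p$ of degree $k$, with symmetric angle set $\Omega\subset\mathcal A$. Then $b_0$ contributes nothing to the cost. The orthogonal complement of $\langle g\rangle_{d-k}$ is spanned by $\phi(\theta)$, $\theta\in\Omega$. Writing $I+E$ for the Gram matrix of these vectors,
$$\mathrm{cost}(g)=\sum_{c\ge1}\hat b_{c,\Omega}^*(I+E)^{-1}\hat b_{c,\Omega}.$$
If $\Omega$ contains an angle that belongs to no item, this exceeds $2t+1$.

Otherwise $\Omega=\{\pm\theta_i:i\in A\}$ with $|A|=t$. The off-diagonal entries are
$$E(\theta,\theta')=\frac{\sin(d(\theta-\theta')/2)}{d\sin((\theta-\theta')/2)}.$$
Therefore $E(\theta_i,-\theta_j)=O(\lambda\Delta)$, and for $i\neq j$,
$$E(\theta_i,\theta_j)=E(-\theta_i,-\theta_j)=-\lambda\,\frac{\sin(\psi_i-\psi_j)}{\nu_i-\nu_j}\,\big(1+O(\Delta^2M^2+\lambda M)\big).$$
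In particular $\|E\|=O(\lambda M^2)$. Expanding $(I+E)^{-1}=I-E+O(\lambda^2M^4)$ gives
$$\mathrm{cost}(g)=2t+2\lambda H(A)+O\big(\lambda M^5(\Delta+\lambda)\big)=2t+2\lambda H(A)+O(\lambda/M^2). \tag{7}$$
This is less than $2t+1/2$, since $|H(A)|\le 2M^3$.

**Other polynomials.** We first bound $p'$ from below at a root $\zeta$ of $p$. Put $f=p/(z-\zeta)$, so that $\|f\|\ge1/2$. For any $\alpha\in\mathbb C$, the polynomial $f-\alpha p$ is $f$ times a linear polynomial that equals $1$ at $\zeta$. Lemma A.1 gives $\|f-\alpha p\|\ge1/(4d)$. Since $\ker\Phi^*=\mathbb Cp$ and $f$ vanishes at the other roots of $p$,
$$|p'(\zeta)|=\sqrt d\,\|\Phi^*f\|\ge0.98\sqrt d/(4d)\ge1/d .$$

Suppose $\mathrm{cost}(g)\le2t+1$. Then some $\tilde p\in\langle g\rangle_{d-k}$ has $\|\tilde p-p\|\le d^{-19}$. Within distance $1/d$ of the unit circle, $|p''|=O(d^3)$ and $|\tilde p-p|\le3d^{-18.5}$. On the circle $|z-\zeta|=d^{-17}$ we therefore have $|p|\ge d^{-18}/2>|\tilde p-p|$. By Rouché's theorem, $\tilde p$ has exactly one root within $d^{-17}$ of each root of $p$.

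It follows that $\deg\tilde p=d-1$ and $\deg g=k$. Since $g$ is real, its roots are within $d^{-17}$ of those of a real divisor $g_0$ of $p$. The Vandermonde vectors of these roots span the two orthogonal complements. As $\Phi$ is well conditioned, the two projections differ by $O(d^{-15})$. Thus $\mathrm{cost}(g)\ge\mathrm{cost}(g_0)-O(d^{-13})$.

Together with (7), this shows that the minimum cost is $2t+2\lambda\min_AH(A)+O(\lambda/M^2)$. Finally, rescale $b$ by a factor $d^{-O(1)}$ to have norm at most $1/2$, and round it to rationals. The optimum is Lipschitz in $b$ on the unit ball, so accuracy $N^{-C}$ determines $\min_AH(A)$ to within $1/M$. ∎

### B.4 Proof of Lemma 4.6

**Grouping.** Let $T=9\lceil\sqrt n\rceil+1$. Split the variables into $T$ groups, some of them empty, of size at most $\lceil\sqrt n\rceil$. Say that two clauses conflict if they use a common group. Each clause conflicts with fewer than $T$ others, so greedy coloring splits the clauses into $T$ classes without conflicts. Class $j$ reads at most three variables of group $i$. Encode their values as a message $m_{ij}\in\{0,\dots,7\}$.

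**Nodes.** Let $Q$ be a power of two with $\log_2Q=\lceil C\log^2T\rceil$. By Theorem A.1, fewer than $Q/4$ positive integers up to $TQ$ have no prime factor above $T$. Each integer equals $|w+eQ|$ for at most two pairs $(w,e)$ with $0<w<Q$. So there is an odd $w\in(0,Q)$ such that $w+eQ$ has a prime factor above $T$ whenever $|e|<T$. We find it by exhaustive search.

For $1\le i,j\le T$, put $a_i=iQ$ and $c_j=jQ+w$. Choose a prime $p_{ij}>T$ dividing $c_j-a_i$. It divides no $c_j-a_{i'}$ with $i'\ne i$, and no $c_{j'}-a_i$ with $j'\neq j$.

**Lists.** For each assignment to group $i$, the Chinese remainder theorem gives an integer $x\in[0,\prod_jp_{ij})$ with $x\equiv m_{ij}\pmod{p_{ij}}$ for all $j$. Let $\mathcal X_i$ be the set of these integers.

Put $D_j=\prod_i(c_j-a_i)$. If $y_j=\sum_ix_i/(c_j-a_i)$, then
$$y_jD_j\equiv x_i\,\frac{D_j}{c_j-a_i}\pmod{p_{ij}},$$
and the factor multiplying $x_i$ is invertible modulo $p_{ij}$. So all messages to class $j$ can be decoded from $y_j$.

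Let $\mathcal Y_j$ consist of those $y\in D_j^{-1}\mathbb Z$ with $|y|\le T(TQ)^T$ that decode to valid messages satisfying class $j$. The formula is satisfiable exactly when there are $x_i\in\mathcal X_i$ and $y_j\in\mathcal Y_j$ with $y_j=\sum_ix_i/(c_j-a_i)$ for all $j$. If some list is empty, we reject.

**A bilinear objective.** We use the classical orthogonality of a Cauchy matrix with interlacing nodes. Since $a_1<c_1<a_2<\cdots$, the weights $\pi_j=D_j/\prod_{j'\ne j}(c_j-c_{j'})$ are positive. They satisfy
$$\frac{\prod_i(z-a_i)}{\prod_j(z-c_j)}=1+\sum_j\frac{\pi_j}{z-c_j}.$$
Subtracting the values at $a_i$ and $a_{i'}$ gives $\sum_j\pi_j/((c_j-a_i)(c_j-a_{i'}))=0$ for $i\neq i'$. With $\pi_i'=\sum_j\pi_j/(c_j-a_i)^2$, we obtain
$$\mathcal E(x,y):=\sum_j\pi_j\Big(y_j-\sum_i\frac{x_i}{c_j-a_i}\Big)^2=\sum_j\pi_jy_j^2+\sum_i\pi'_ix_i^2+2\sum_{i,j}\frac{x_i\pi_jy_j}{a_i-c_j}.$$

Choose $K=2^{O(T\log^2T)}$ that bounds the total size of the lists, the nodes, the weights, the magnitudes of all list entries and all $\pi_jy$, and the reciprocals of the gaps within a list. Also take $K\ge D_j^2/\pi_j$ for all $j$. Then $\min\mathcal E=0$ if the formula is satisfiable, and $\min\mathcal E\ge1/K$ otherwise.

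**Items.** Let $\eta=K^{-C}$, $M=\eta^{-3}$ and $t=2T$. We create one item for each list entry.

- For $x\in\mathcal X_i$, take $\psi=\eta x$, $\nu=a_i+\psi$, $\beta=1$ and
$$\gamma=\frac{\eta\,\pi_i'x^2}{2K}-2\eta x\sum_{i'\ne i}\frac1{a_i-a_{i'}}.$$
- For $y\in\mathcal Y_j$, take $\psi=\eta^2y$, $\nu=c_j+\psi$ and $\gamma=\eta\pi_jy^2/(2K)$. Let $\beta$ be the point of the upper unit semicircle with real part $\pi_jy/(2K)$.

This is an instance of size $M$ with $S=2$. Two items from the same list have $\operatorname{Re}\langle\beta,\beta'\rangle\ge1/2$ and $\nu-\nu'=\psi-\psi'$, so each such ordered pair contributes at least $1/3$ to $H$. All other terms total $O(\eta K^{O(1)})$ in absolute value. Hence a minimizer takes exactly one item from each of the $2T$ lists.

For such a set, expand $H$ to first order in $\eta$. The pairs of $x$-items contribute
$$\eta\sum_{i\ne i'}\frac{x_i-x_{i'}}{a_i-a_{i'}},$$
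which cancels the linear terms in $\gamma$. The pairs of $y$-items contribute nothing at this order. The mixed pairs contribute $\frac\eta K\sum_{i,j}x_i\pi_jy_j/(a_i-c_j)$. Therefore
$$H=\frac\eta{2K}\,\mathcal E(x,y)+O(\eta^2K^{O(1)}),$$
where the exponent in the error term does not depend on $C$. For large $C$, both this error and $1/M$ are much smaller than $\eta/(2K^2)$. An estimate of $\min H$ to within $1/M$ therefore decides satisfiability. ∎
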